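# Approximation of probability density functions via deep location-scale mixtures: universality at width two and exact rates for smooth positive targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep location-scale mixture is obtained from a probability density function (PDF) $g$ on $\mathbb R^n$, the kernel, by forming a finite location-scale mixture, using the result as the next kernel, and repeating. Its size $m$ is the sum of the numbers of components in its layers. We prove that (a) for $1\le p<\infty$, two components per layer suffice to approximate any PDF in $\mathcal L_p$ from any kernel in $\mathcal L_p$; and (b) over a class of positive, light-tailed PDFs with locally $s$-Hölder logarithms, the best worst-case $\mathcal L_1$ error has exact order $(m\log m)^{-s/n}$ if and only if the mass of $g$ at height or distance greater than $e^t$ is $O((t\log t)^{-s/n})$. No smoothness of $g$ is needed, and two components per layer attain the rate. Under further mild conditions on $g$, we also find the exact order in $\mathcal L_p$ and in Kullback–Leibler divergence. The lower bound allows arbitrary affine layers with Gaussian noise, so the results determine the approximation rate of deep Gaussian mixture models on this class.

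## 1 Introduction

Fix $n\in\mathbb N$. For $x\in\mathbb R^n$, let $|x|$ be the Euclidean norm, put $\langle x\rangle=1+|x|$, and let $\mathbb B(x,t)$ be the closed ball of radius $t$ about $x$. We write $\|\cdot\|_p$ for the norm of $\mathcal L_p=\mathcal L_p(\mathbb R^n)$, and $\star$ for convolution. A *layer of width $k$* is an operator on PDFs of the form
$$
Tu=\sum_{i=1}^k\frac{c_i}{\sigma_i^n}\,u\Big(\frac{\cdot-\mu_i}{\sigma_i}\Big),\qquad \mu_i\in\mathbb R^n,\quad \sigma_i>0,\quad c_i\ge0,\quad \sum_{i=1}^kc_i=1 .
$$
It replaces a random vector $X$ by $\mu_i+\sigma_iX$ with probability $c_i$. For a PDF $g$, the class $\mathcal M_m^g$ of $m$-component location-scale mixtures consists of all $Tg$ with $T$ of width at most $m$. The following theorem shows that the choice of $g$ hardly matters if $m$ is unrestricted.

**Theorem 1** (Nguyen, Chamroukhi, Nguyen and McLachlan, 2023, Theorem 2). *Let $f$ and $g$ be PDFs.*

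*(a) If both are continuous, then on each compact set $f$ is a uniform limit of members of $\bigcup_m\mathcal M_m^g$.*

*(b) If $1\le p<\infty$, $f\in\mathcal L_p$ and $g\in\mathcal L_\infty$, then $f$ is an $\mathcal L_p$ limit of members of $\bigcup_m\mathcal M_m^g$.*

Quantitative versions depend much more on the kernel. Under a moment condition on $g$, Nguyen, Nguyen, Westerhout and Guo (2025) obtain $\mathcal L_p$ rates for targets of smoothness $s\le1$, such as $m^{-s/(2s+n)}$ when $p=2$. Rates close to $m^{-s/n}$ for all $s$ are known for special kernels, notably the Gaussian (Kruijer, Rousseau and van der Vaart, 2010; Shen, Tokdar and Ghosal, 2013). For example, Maugis-Rabusseau and Michel (2013, Theorem 2) obtain Kullback–Leibler error $O(m^{-2s}\log^{3s}m)$ uniformly over a class of univariate PDFs with locally $s$-Hölder logarithms. No polynomial rate holds for all the kernels in Theorem 1, as Corollary 1 below shows.

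Since the kernel in Theorem 1 is almost arbitrary, it may itself be a mixture. This leads to the *deep mixtures*
$$
h=T_L\cdots T_2T_1g .
$$
If the layers have widths $k_1,\dots,k_L$, the *size* of this representation is $k_1+\dots+k_L$. Let $\mathcal D_m^g$ be the class of deep mixtures of size at most $m$, and let $\mathcal N_m^g\subset\mathcal D_m^g$ be the narrow subclass in which every width is at most two. Both are described by at most $(n+2)m$ real parameters, just as $\mathcal M_m^g$ is, and
$$
\mathcal M_m^g\subset\mathcal D_m^g\subset\mathcal M_{2^m}^g .
$$

We also consider a larger class $\mathcal A_m^g\supset\mathcal D_m^g$. It consists of the PDFs, when they exist, of the vectors $X_L$ defined by
$$
X_0\sim g,\qquad X_l=\mu_{l,i}+A_{l,i}X_{l-1}+A'_{l,i}\xi_l\quad\text{with probability }c_{l,i}\quad(1\le i\le k_l), \tag{1}
$$
where $\sum_lk_l\le m$. Here $A_{l,i}$ and $A'_{l,i}$ are arbitrary $n\times n$ matrices, the $\xi_l$ are standard normal, and all random choices are independent. For the standard normal kernel $\varphi$, this is the deep Gaussian mixture model of Viroli and McLachlan (2019), with square loading matrices and possibly singular noise. Earlier models of this kind are due to Tang, Salakhutdinov and Hinton (2012) and van den Oord and Schrauwen (2014). Those papers concern modelling and fitting. Dinh et al. (2019) prove a universality result for a different model, which uses nonlinear folding maps and state-dependent weights. We know of no earlier sharp approximation rates for (1).

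Our aim is to determine what a mixture of a given size can approximate, and which kernels achieve the optimum. With depth, the indifference to the kernel in Theorem 1 extends to rates. For smooth, positive, light-tailed targets, the kernel affects the $\mathcal L_1$ rate only through its mass at exponentially large heights and distances.

Section 2 states the results. Section 3 develops the constructions, and Section 4 completes the proofs. Appendix A lists the results quoted from the literature.

## 2 Main results

The first result shows that width two is enough. Width one only produces copies of $g$, so this is minimal.

**Theorem 2.** *Let $f$ and $g$ be PDFs.*

*(a) If both are continuous and $\mathbb K$ is compact, there are $h_m\in\mathcal N_m^g$ with $\sup_{\mathbb K}|f-h_m|\to0$.*

*(b) If $1\le p<\infty$ and $f,g\in\mathcal L_p$, there are $h_m\in\mathcal N_m^g$ with $\|f-h_m\|_p\to0$.*

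For $s>0$, put $\bar s=\lceil s\rceil-1$. Let $[v]_{s,\mathbb X}$ be the largest $(s-\bar s)$-Hölder constant on $\mathbb X$ among the derivatives of $v$ of order $\bar s$. Let $\|v\|_{\mathcal C^s(\mathbb X)}=[v]_{s,\mathbb X}+\max_{|\alpha|\le\bar s}\sup_{\mathbb X}|D^\alpha v|$. Our target class $\mathcal F=\mathcal F(s,B)$ consists of the positive PDFs $f$ such that, for all $x$,
$$
\|\log f\|_{\mathcal C^s(\mathbb B(x,1))}\le B\langle x\rangle^B,\qquad f(x)\le B\exp(-|x|^{1/B}). \tag{2}
$$
These conditions are of the type used by Kruijer et al. (2010). Every finite Gaussian mixture satisfies them for some $B$.

For a class $\mathcal H$ of PDFs, define
$$
\mathcal E_p(\mathcal H)=\sup_{f\in\mathcal F}\inf_{h\in\mathcal H}\|f-h\|_p,\qquad 
\mathcal E_{\rm KL}(\mathcal H)=\sup_{f\in\mathcal F}\inf_{h\in\mathcal H}\int f\log\frac fh .
$$
The relevant feature of the kernel is the function
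$$
\omega_g(t)=\int_{\{x:\ |x|>e^t\ \text{or}\ g(x)>e^t\}}g ,
$$
which decreases to zero for every PDF $g$.

**Theorem 3.** *Let $s>0$ and $B\ge B_0$, where $B_0\ge1$ depends only on $n$ and $s$. Let $g$ be any PDF.*

*(a) There are $c,C>0$, depending only on $n,s,B$, such that for all sufficiently large $m$,*
$$
c\big\{(m\log m)^{-s/n}+\omega_g(3m)\big\}\le\mathcal E_1(\mathcal D_m^g)\le\mathcal E_1(\mathcal N_m^g)\le C\big\{(m\log m)^{-s/n}+\omega_g(cm)\big\}.
$$
*In particular, each of the two errors has exact order $(m\log m)^{-s/n}$ if and only if*
$$
\omega_g(t)=O\big((t\log t)^{-s/n}\big)\qquad(t\to\infty). \tag{3}
$$

*(b) If $1<p<\infty$, $g\in\mathcal L_p$, and $\int g(x)\log^a\langle x\rangle\,dx<\infty$ for some $a>1+s/n$, then*
$$
\mathcal E_p(\mathcal D_m^g)\asymp\mathcal E_p(\mathcal N_m^g)\asymp(m\log m)^{-s/n}.
$$

*(c) If $\omega_g(t)=O(t^{-a})$ for every $a>0$, and $g(x)\ge\exp(-b\langle x\rangle^b)$ for some $b>0$ and all $x$, then*
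$$
\mathcal E_{\rm KL}(\mathcal D_m^g)\asymp\mathcal E_{\rm KL}(\mathcal N_m^g)\asymp(m\log m)^{-2s/n}.
$$

*(d) There is $c=c(n,s)>0$ such that, for all $m\ge2$ and $1\le p<\infty$,*
$$
\mathcal E_p(\mathcal A_m^g)\ge c(m\log m)^{-s/n},\qquad\mathcal E_{\rm KL}(\mathcal A_m^g)\ge c(m\log m)^{-2s/n}.
$$

By Markov's inequality, (3) holds if $\int g\,\{\log\langle x\rangle+\log(1+g)\}^a<\infty$ for some $a>s/n$. The kernel may be discontinuous and unbounded, and it need not have a moment of any positive order.

The Gaussian, Laplace and Student kernels satisfy all the hypotheses. Since $\mathcal N_m^\varphi\subset\mathcal A_m^\varphi$, deep Gaussian mixtures have exact rate $(m\log m)^{-s/n}$ on $\mathcal F$ in $\mathcal L_p$, $1\le p<\infty$, and the square of this rate in Kullback–Leibler divergence. Wide layers, general matrices and added noise improve at most the constant. This contrasts with ReLU networks, where depth yields the rate $m^{-2s/n}$ for $s\le1$ (Yarotsky, 2018).

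Depth cannot be dispensed with. Each kernel in the next result satisfies (3).

**Corollary 1.** *With $\mathcal F$ as in Theorem 3, the following hold for some $c=c(g,n,s,B)>0$ and all large $m$.*

*(a) If $g(x)\propto\langle x\rangle^{-n}\{\log(e+|x|)\}^{-a-1}$ with $a>s/n$, then $\|f-h\|_1\ge c(\log m)^{-a}$ for all $f\in\mathcal F$ and $h\in\mathcal M_m^g$.*

*(b) If $g$ is the Student PDF with $\nu$ degrees of freedom, then $\|f-h\|_1\ge cm^{-\nu/n}(\log m)^{-2B\nu}$ for all $f\in\mathcal F$ and $h\in\mathcal M_m^g$.*

*(c) If $n=1$ and $g=\varphi$, then $\mathcal E_1(\mathcal M_m^g)\ge cm^{-s}$.*

The upper bounds in Theorem 3 do not cover targets with zeros or polynomial tails. They are existence results, and the constructions use exponentially small scales.

## 3 Technical preliminaries

The upper bounds combine three devices.

- A layer that occasionally contracts everything towards one point inserts an approximate atom. This is a form of stick-breaking (cf. Sethuraman, 1994).
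- Layers of random translations smooth a rough kernel exponentially fast. This is a Euclidean analogue of the equidistribution of random subset sums (Erdős and Rényi, 1965).
- The *order* in which $m$ atoms are inserted can carry a multiple of $\log m$ bits per atom. We use it to select local corrections from a table.

Saving a logarithm by a table of local patterns goes back to Lupanov (1958), and Yarotsky (2017) used the idea for ReLU networks. The difficulty here is that all weights are nonnegative and each layer acts on everything built before it.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $n,s,B$ and may change from line to line.

### 3.1 Shifts and splines

Let $\Delta_x$ be the unit mass at $x$, and let $\mathbf e_1,\dots,\mathbf e_n$ be the coordinate vectors. For a signed measure $\nu$, let $|\nu|$ be its variation and $\|\nu\|=|\nu|(\mathbb R^n)$. A *shift* with probability $c$ and displacement $z$ is convolution with $(1-c)\Delta_0+c\Delta_z$. It is a layer of width two, and we call it *fair* if $c=1/2$.

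Put $r=\lceil s\rceil+2$. Let $\beta$ be the PDF of a sum of $r$ independent uniform vectors on $[0,1]^n$, and let $\beta_t=t^{-n}\beta(\cdot/t)$. The function $\beta$ has bounded derivatives up to order $\lceil s\rceil$. By Lemma 7,
$$
\sum_{y\in t\mathbb Z^n}t^n\beta_t(x-y)=1. \tag{4}
$$
A fair shift by $t$ turns the uniform law on $[0,t]$ into the uniform law on $[0,2t]$. Hence $nrj$ fair shifts turn $\beta_t$ into $\beta_{2^jt}$. Their displacements lie in $t\mathbb Z^n$, and their product is supported in $[0,2^jrt]^n$.

The first lemma is standard quasi-interpolation, in a form that is uniform over an extra convolution factor.

**Lemma 1.** *Let $t>0$, and let $\kappa$ be a probability measure on $[-t,t]^n$. There are numbers $a_j$, $j\in\{0,\dots,\bar s\}^n$, with $\sum a_j=1$ and $|a_j|\le C$, for which the following holds. Put*
$$
v^{t,\kappa}=\sum_ja_jv(\cdot+tj),\qquad Q^{t,\kappa}v=\sum_{y\in t\mathbb Z^n}t^nv^{t,\kappa}(y)\,(\beta_t\star\kappa)(\cdot-y).
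$$
*If $v$ is locally $\mathcal C^s$ and $u=v-Q^{t,\kappa}v$, then for every $x$,*
$$
[u]_{s,\mathbb B(x,t)}+\max_{|\alpha|\le\bar s}\,t^{|\alpha|-s}\sup_{\mathbb B(x,t)}|D^\alpha u|\le C[v]_{s,\mathbb B(x,Ct)} .
$$

*Proof.* By scaling, take $t=1$. Put $\psi=\beta\star\kappa$. For polynomials $q$ of degree at most $\bar s$, Lemma 7 gives $\sum_yq(y)\psi(\cdot-y)=q\star\psi=:\Phi q$. The operator $\Phi-\mathrm{Id}$ lowers the degree and is bounded uniformly in $\kappa$. So $\Phi^{-1}$ exists, is uniformly bounded, and commutes with translations.

Such polynomials are determined by their values on $\{0,\dots,\bar s\}^n$. We can therefore choose bounded $a_j$ with $(\Phi^{-1}q)(0)=\sum a_jq(j)$. Then $\sum a_j=1$ and $Q^{1,\kappa}q=q$.

Subtract from $v$ its Taylor polynomial of degree $\bar s$ at $x$, which leaves $u$ unchanged. The remainder has $\mathcal C^s$ norm at most $C[v]_{s,\mathbb B(x,C)}$ on $\mathbb B(x,C)$. On $\mathbb B(x,1)$, its image under $Q^{1,\kappa}$ is a sum of boundedly many translates of $\psi$, whose coefficients obey the same bound. ∎

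The next lemma requires no modulus of continuity of $u$.

**Lemma 2.** *Let $1<p<\infty$, $u\in\mathcal L_p$, $\delta>0$ and $j\in\mathbb N$. There is a product $\Gamma$ of $2nrj$ fair shifts, supported in $[0,2r\delta]^n$, such that*
$$
\|u\star\Gamma-u\star\beta_\delta\|_p\le Ce^{-c_pj}\|u\|_p ,
$$
*where $c_p>0$ depends only on $p$.*

*Proof.* We begin on the line. Put $\epsilon=2^{-j}$, and let $\lambda$ be uniform on $[0,1]$. The fair shifts by $1/2,\dots,2^{-j}$ produce the uniform law $\lambda'$ on $\{0,\epsilon,\dots,1-\epsilon\}$. Let $\pi$ be the random measure obtained from $\lambda'$ by $j$ further fair shifts, with independent displacements uniform on $[0,\epsilon]$. It is supported in $[0,2]$. We compare the characteristic functions of $\pi$ and $\lambda$.

Both measures are convolutions of $\lambda'$ with probability measures on $[0,j\epsilon]$. Thus $|\hat\pi(\xi)-\hat\lambda(\xi)|\le j\epsilon^{1/2}$ for $|\xi|\le\epsilon^{-1/2}$. For larger $|\xi|$ we have $|\hat\lambda(\xi)|\le2\epsilon^{1/2}$. If $\epsilon^{-1/2}<|\xi|\le3/\epsilon$, then
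$$
|\hat\pi(\xi)|\le|\hat\lambda'(\xi)|\le\frac{\epsilon}{|\sin(\epsilon\xi/2)|}\le4\epsilon^{1/2}.
$$
If $|\xi|>3/\epsilon$, then
$$
\mathrm E|\hat\pi(\xi)|^2\le\Big(\frac12+\frac{\sin\epsilon\xi}{2\epsilon\xi}\Big)^j\le(2/3)^j .
$$
Consequently $\sup_\xi\mathrm E|\hat\pi(\xi)-\hat\lambda(\xi)|^2\le C(2/3)^j$.

Transfer $\pi$ and $\lambda$ to $\mathbb R^n$ by the map $t\mapsto t\delta\mathbf e_i$. Regard $u\mapsto u\star(\pi-\lambda)$ as a linear map into functions on the product of $\mathbb R^n$ and the probability space. Its $\mathcal L_2$ norm is at most $C(2/3)^{j/2}$ by Plancherel's theorem, and its $\mathcal L_1$ and $\mathcal L_\infty$ norms are at most $2$. By the Riesz–Thorin theorem, some outcome satisfies $\|u\star(\pi-\lambda)\|_p\le Ce^{-c_pj}\|u\|_p$.

Finally, $\beta_\delta$ is a convolution of $nr$ such measures $\lambda$. Replace them one at a time, each time applying the estimate to the convolution of $u$ with the measures $\pi$ already chosen. Convolution with a probability measure is a contraction on $\mathcal L_p$, so the errors add. ∎

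### 3.2 Storing a table in a sequence of shifts

Suppose that each measure in a sequence $K_0,\dots,K_D$ is obtained from the preceding one by shifts. We show that nonnegative combinations of these measures, and of one further measure, can produce prescribed signed patterns on top of a multiple of $K_D$.

**Lemma 3.** *Let $U$ be the uniform probability measure on a finite set $I\subset\mathbb R^n$. Let $\nu_1,\dots,\nu_{D-1}$ be signed measures on $I$ whose atoms have modulus at most $V$, where $V>0$. Let $0<\theta\le1/2$ and $M=2VD|I|/\theta$. Then there are probability measures $K_0=\Delta_0,K_1,\dots,K_D$ and a positive measure $H$ with $\|H\|\le12\theta^2$, such that:*

*(i) $K_d$ is obtained from $K_{d-1}$ by $|I|$ shifts with displacements in $I$, and the probabilities of all $D|I|$ shifts sum to $\theta$.*

*(ii) For any $j\ge0$, $d_1,\dots,d_j\in\{1,\dots,D-1\}$ and $\tau\ge2jM$, there are $a,b\in[0,\tau]$ with*
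$$
\Big|aK_0+M\sum_{i=1}^jK_{d_i}+b\,U\star K_D-\Big(\tau K_D+\sum_{i=1}^j\nu_{d_i}\Big)\Big|\le\tau H .
$$

*Proof.* Put $\nu_0=\nu_D=0$. To pass from $K_{d-1}$ to $K_d$, shift by each $y\in I$ with probability
$$
p_{d,y}=\frac\theta{D|I|}+\frac{\nu_d(\{y\})-\nu_{d-1}(\{y\})}M .
$$
These numbers are nonnegative, and they sum to $\theta$.

Expand $K_d$ as a product of factors $\Delta_0+p_{d',y}(\Delta_y-\Delta_0)$. The terms of order zero and one add up to
$$
\bar K_d=\alpha_d\Delta_0+\frac{\theta d}DU+\frac{\nu_d}M,\qquad 1-\theta\le\alpha_d\le1,\quad\alpha_D=1-\theta .
$$
Let $\pi=\sum_{d,y}p_{d,y}(\Delta_y+\Delta_0)$ and $H'=\sum_{i\ge2}\pi^{\star i}/i!$. Then $\|\pi\|=2\theta$ and $\|H'\|\le4\theta^2$. The expansion gives $|K_d-\bar K_d|\le H'$ and $|K_D-\Delta_0|\le\pi+H'$.

Choose
$$
a=\tau(1-\theta)-M\sum_i\alpha_{d_i}\in[0,\tau],\qquad b=\theta\Big(\tau-M\sum_i\frac{d_i}D\Big)\in[0,\theta\tau].
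$$
Then $a\Delta_0+M\sum_i\bar K_{d_i}+bU=\tau\bar K_D+\sum_i\nu_{d_i}$. So (ii) holds with $H=2H'+\theta\,U\star(\pi+H')$. ∎

### 3.3 A discrete construction

A *program* is a finite list of instructions applied in order to a positive measure, initially zero. Each instruction is either a shift or a *deposit*, which adds $w\Delta_x$ for some weight $w>0$ and point $x$. The output is the sum of the deposits, each convolved with all the shifts that follow it.

From now on, $\delta$ is a sufficiently small negative power of two, and
$$
\ell=\log\frac1\delta,\qquad N=\frac{\delta^{-n}}\ell,\qquad s_1=\min(s,1),\qquad\gamma=\frac{s_1}{12n}.
$$
We write $a\preceq b$ for $a\le C\ell^Cb$. A function is *negligible* if its $\mathcal L_1$ and $\mathcal L_\infty$ norms are at most $Ce^{-c\ell^2}$.

Let $f\in\mathcal F$ and $B_1=B\lceil s\rceil$. By (2), $\log f$ varies by at most $C$ on $\mathbb X_x=\mathbb B(x,\langle x\rangle^{-B/s_1})$. Together with the chain rule, this gives
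$$
cf(x)\le f\le Cf(x)\ \text{ on }\mathbb X_x,\qquad\|f\|_{\mathcal C^s(\mathbb X_x)}\le C\langle x\rangle^{B_1}f(x). \tag{5}
$$
For small $\delta$, we have $y\in\mathbb X_x$ whenever $|x|\preceq1$ and $|y-x|\preceq\delta^{1-\gamma}$. Put $F(x)=\langle x\rangle^{B_1+2s}f(x)$. Then $\|F\|_1$, $\|F\|_\infty$ and $\int F^2/f$ are at most $C$.

**Lemma 4.** *For each $f\in\mathcal F$, there is a program of at most $CN$ instructions whose output $\rho$ satisfies*
$$
|f-\rho\star\beta_\delta|\le C\delta^sF+\text{a negligible function}. \tag{6}
$$
*Moreover:*

*(i) All deposit points have norm $\preceq1$, and the lengths of the displacements sum to at most $1$.*

*(ii) The program begins with at most $CN/\ell^2$ deposits, called coarse, of total weight at least $1/2$.*

*(iii) The other deposits, called fine, have weights at most $\delta^{n+s-5\gamma}$. Their contribution $\rho_1$ to $\rho$ is carried by $\delta\mathbb Z^n$, and $\rho_1(\{x\})\le\delta^{n+s-5\gamma}f(x)$.*

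*Proof.* For a small $\tau$, the coarse deposits will approximate $(1-\tau)f$. The fine deposits will supply $\tau f$ and, through Lemma 3, correct the coarse error.

*Step 1: blocks and segments.* Let $R=\lceil\ell^{2B}\rceil+2$, $\Omega=[-R,R)^n$ and $\Omega'=[-R+1,R-1]^n$. For $z\in\mathbb Z^n\cap\Omega$, let $l_z$ be the least power of two that is at least $\ell^{1/n}\langle z\rangle^2$. Put $\Lambda=\max_zl_z^n$, so that $\Lambda\preceq1$.

Partition the points of $\delta\mathbb Z^n$ in $z+[0,1)^n$ in two ways.

- The *blocks* are cubes of $l_z^n$ points.
- The *segments* are obtained by cutting each row parallel to $\mathbf e_1$ into as many runs of $l_z^n+1$ consecutive points as possible. Each leftover point is a segment by itself.

The first point of a segment is its *head*, and the rest is its *tail*. The number of points in a nonempty tail is a power of two, at most $\Lambda$.

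There are at most $N\sum_z\langle z\rangle^{-2n}\le CN$ blocks. The same bound holds for the full segments, and the number of leftover points is $\preceq\delta^{1-n}=o(N)$.

Attach each block $\mathsf b$ to the head $y_{\mathsf b}$ of the segment containing its lowest corner. At most $2\Lambda$ blocks are attached to any head, and
$$
\mathsf b-y_{\mathsf b}\subset I:=\delta\{0,\dots,2\Lambda-1\}^n .
$$
Finally, let $W$ be the least integer power of two that is at least $\delta\Lambda R\ell^3$. Then $W\preceq\delta$, and $W\mathbb Z^n\cap\Omega$ has at most $CN/\ell^2$ points.

*Step 2: a table of corrections.* For the moment, let $\kappa$ be any probability measure on $[-W,W]^n$, and let $\tau\in[0,1]$ be arbitrary. In the notation of Lemma 1, put
$$
u=(1-\tau)(f-Q^{W,\kappa}f),\qquad u^*=u^{\delta,\Delta_0}.
$$
Consider a block $\mathsf b$ in $z+[0,1)^n$. The cube of side $\delta l_z$ with the same lowest corner lies in $\mathbb B(y_{\mathsf b},W/2)$. By Lemma 1 and (5), the function $v=u^*/f(y_{\mathsf b})$ satisfies, on this cube,
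$$
[v]_s\le C\langle z\rangle^{B_1},\qquad|D^\alpha v|\le C\langle z\rangle^{B_1}W^{s-|\alpha|}\quad(|\alpha|\le\bar s). \tag{7}
$$

We cover all functions satisfying (7), in the uniform norm, to accuracy $\epsilon_z=C_1\delta^s\langle z\rangle^{B_1+2s}$. Rescale the cube to $[0,1]^n$, and split $v$ into its Taylor polynomial of degree $\bar s$ at the corner and a remainder. The polynomial has coefficients of modulus $\preceq\delta^s$, so the polynomials have an $\epsilon_z/2$-net of size $\preceq1$. The remainder has $\mathcal C^s$ norm at most
$$
C\langle z\rangle^{B_1}(\delta l_z)^s\le C\ell^{s/n}\epsilon_z/C_1 .
$$
By Lemma 8, the remainders have an $\epsilon_z/2$-net of size at most $\exp(CC_1^{-n/s}\ell)$. Fix $C_1\ge1$ so large that this is at most $\delta^{-\gamma}$.

Restrict the resulting approximants to the block, regard their values as atoms, and translate by $-y_{\mathsf b}$. Collect these measures over all $z$ and over the at most $2\Lambda$ positions of a block relative to its head. We obtain signed measures $\nu_1,\dots,\nu_{D-1}$ on $I$, with atoms bounded by some $V>0$, where
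$$
D\preceq\delta^{-\gamma},\qquad V\preceq\delta^s .
$$
This table depends only on the bounds (7). In particular, *it does not depend on $f$, $\kappa$ or $\tau$*.

Each block $\mathsf b$ has a label $d(\mathsf b)$ such that $f(y_{\mathsf b})\Delta_{y_{\mathsf b}}\star\nu_{d(\mathsf b)}$ is carried by $\mathsf b$, and its atom at each $x\in\mathsf b$ is within $C\delta^sF(x)$ of $u^*(x)$. Put
$$
\rho_{\rm pat}=\sum_{\mathsf b}\delta^nf(y_{\mathsf b})\,\Delta_{y_{\mathsf b}}\star\nu_{d(\mathsf b)} .
$$
By (4) and (5), $|\rho_{\rm pat}\star\beta_\delta-Q^{\delta,\Delta_0}u|\le C\delta^sF$ on $\Omega'$. Lemma 1, applied at the scales $W$ and $\delta$, gives the same bound for $|u-Q^{\delta,\Delta_0}u|$. Therefore
$$
|u-\rho_{\rm pat}\star\beta_\delta|\le C\delta^sF\quad\text{on }\Omega'. \tag{8}
$$

*Step 3: the program.* Apply Lemma 3 to the table with $\theta=\delta^{2\gamma}$. Write $K=K_D$, and fix
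$$
\tau=4\Lambda M\preceq\delta^{s-3\gamma}.
$$
The measure $K$ is the law of a sum of independent jumps whose probabilities sum to $\theta$. The probability that more than $\ell$ of them occur is at most $\theta^\ell=e^{-2\gamma\ell^2}$. Let $K'$ be the conditional law given that at most $\ell$ occur, and fix $\kappa=U\star K'$. This measure is supported in $[0,W]^n$, because $2\Lambda\delta(\ell+1)\le W$.

With $\tau$ and $\kappa$ fixed, Step 2 supplies the labels. For each head $y$, let $a_y,b_y$ be given by Lemma 3(ii) for the labels of the blocks attached to $y$. The program has the following four stages, in which deposits of weight zero are omitted.

1. At each $y\in W\mathbb Z^n\cap\Omega$, make a coarse deposit of weight $(1-\tau)W^nf^{W,\kappa}(y)$. Then apply the fair shifts that turn $\beta_\delta$ into $\beta_W$.
2. At each head $y$, deposit $\delta^nf(y)b_y$. Then apply the fair shifts by $q\delta\mathbf e_i$, for $q=1,2,4,\dots,\Lambda$ and $i=2,\dots,n$.
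3. For $q=\Lambda,\Lambda/2,\dots,1$ in turn, first apply the fair shift by $q\delta\mathbf e_1$. Then, for each segment with head $y$ and a tail of $q$ points, deposit $q\tau\delta^nf(y)$ at $y+\delta\mathbf e_1$.
4. For $d=D,D-1,\dots,1$ in turn, first deposit $M\delta^nf(y_{\mathsf b})$ at $y_{\mathsf b}$ for each block with label $d$. Then apply the shifts that turn $K_{d-1}$ into $K_d$. At the very end, deposit $\delta^nf(y)a_y$ at each head $y$.

The coefficients in Lemma 1 sum to one, so (5) gives $f(y)/2\le f^{W,\kappa}(y)\le2f(y)$ on $\Omega$. Thus the coarse weights are positive.

There are at most $CN$ deposits and $\preceq\delta^{-\gamma}=o(N)$ shifts. Each displacement has length $\preceq\delta$, so the total length is $\preceq\delta^{1-\gamma}$. This proves (i) and the bound on the number of instructions.

The fine deposits fall into $\preceq\delta^{-\gamma}$ groups of consecutive instructions. Within a group, the total weight at a point $x$ is $\preceq\tau\delta^nf(x)$. The whole group is then convolved with one probability measure on $\delta\mathbb Z^n$, whose support has radius $\preceq\delta^{1-\gamma}$. By (5), $\rho_1(\{x\})\preceq\delta^{n+s-4\gamma}f(x)$, and (iii) follows.

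*Step 4: the error.* The shifts in stages 2 and 3 have product $U$, and those in stage 4 have product $K$. The coarse contribution $\rho_0=\rho-\rho_1$ therefore satisfies
$$
\rho_0\star\beta_\delta=(1-\tau)\sum_{y\in W\mathbb Z^n\cap\Omega}W^nf^{W,\kappa}(y)\,(\beta_W\star U\star K)(\cdot-y).
$$
By (4), on $\Omega'$,
$$
|\rho_0\star\beta_\delta-(1-\tau)Q^{W,\kappa}f|\le2B\|K-K'\|\le4Be^{-2\gamma\ell^2}. \tag{9}
$$

A deposit in stage 3 is spread uniformly over its tail by the remaining shifts of that stage, and is then convolved with $K$. The deposits made at a head $y$ in stages 2 and 4 contribute
$$
\delta^nf(y)\,\Delta_y\star\Big(a_yK_0+M\sum_{\mathsf b:\,y_{\mathsf b}=y}K_{d(\mathsf b)}+b_yU\star K\Big).
$$
Let $\rho_{\rm bg}$ be the measure that gives mass $\delta^nf(y)$ to every point of each segment, where $y$ is the head of that segment. Lemma 3 yields
$$
\rho_1=\tau\rho_{\rm bg}\star K+\rho_{\rm pat}+\rho_{\rm err},\qquad\rho_{\rm err}=\sum_{\text{heads }y}\delta^nf(y)\,\Delta_y\star H_y,
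$$
where $|H_y|\le\tau H$, and $H_y$ is supported within distance $\preceq\delta^{1-\gamma}$ of the origin.

Let $x\in\Omega'$. By (4) and (5),
$$
|\rho_{\rm err}\star\beta_\delta(x)|\le C\tau\|H\|f(x)\preceq\delta^{s+\gamma}f(x). \tag{10}
$$
By (4) again, $\rho_{\rm bg}\star K\star\beta_\delta(x)$ is an average of values $f(y)$ with $|y-x|\preceq\delta^{1-\gamma}$. Since $(1-\gamma)s_1\ge4\gamma$, (5) gives
$$
\tau\,|\rho_{\rm bg}\star K\star\beta_\delta(x)-f(x)|\preceq\tau\delta^{(1-\gamma)s_1}f(x)\preceq\delta^{s+\gamma}f(x). \tag{11}
$$
As $f=(1-\tau)Q^{W,\kappa}f+\tau f+u$, the estimates (8)–(11) prove (6) on $\Omega'$.

Outside $\Omega'$, the function $f$ is negligible by (2). So is $\rho\star\beta_\delta$, because each of the at most $CN$ deposits that contribute there has weight at most $Ce^{-\ell^2}$. This proves (6).

Integrating (6) gives $\|\rho\|=1+O(\delta^s)$, while $\|\rho_1\|=o(1)$ by (iii). Hence (ii) holds. ∎

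### 3.4 From programs to layers

Write $G_g(t)=\int_{|x|>t}g$.

**Lemma 5.** *For each $f\in\mathcal F$, there is a composition $T$ of at most $CN$ layers of width at most two with the following properties. For every PDF $g$ and $1\le p<\infty$,*
$$
|f-(Tg)\star\beta_\delta|\le C\delta^sF+\varrho,\qquad\|\varrho\|_p\le Ce^{-c\ell^2}+C\delta^{-n}G_g(e^N),
$$
*and $\|Tg\|_p\le e^{CN}\|g\|_p$. If $G_g(e^N)=0$, then $Tg$ is supported in a ball of radius $\preceq1$.*

*Proof.* Take the program of Lemma 4, and let $Z\sim g$. Start with the layer $Z\mapsto e^{-2N}Z$. Keep the shifts. Replace each deposit $w\Delta_x$ by the layer that performs the *reset*
$$
X\mapsto x+\eta X
$$
with probability $w/w'$ and otherwise does nothing. Here $w'$ is the total weight deposited up to and including this instruction. Take $\eta=e^{-\ell^2}$ for coarse deposits and $\eta=\delta^{1+6\gamma}$ for fine ones. This defines $T$, and the final vector $X$ has PDF $Tg$.

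Using the same random choices, let $Y'$ be the result of starting from $0$ instead of $Z$. Let $Y$ be the result of also setting every $\eta$ to zero. By induction on the instructions, $Y$ has law $\rho/\|\rho\|$. Its law restricted to the event that the last reset performed is fine is $\rho_1/\|\rho\|$.

Let $R_1\preceq1$ be one plus the largest norm of a deposit point. Since $\eta\le1/2$, Lemma 4(i) shows inductively that the process leading to $Y'$ stays in $\mathbb B(0,2R_1)$. Hence
$$
|Y'-Y|\le2R_1\eta_{\rm last},\qquad|X-Y'|\le e^{-2N}|Z|,
$$
where $\eta_{\rm last}$ is the factor of the last reset performed. This also proves the statement about the support.

We next bound $\mathrm E|\beta_\delta(x-Y')-\beta_\delta(x-Y)|$, using that $\beta_\delta$ has Lipschitz constant at most $C\delta^{-n-1}$. The event that the last reset is coarse contributes a negligible function. On the other event, the difference vanishes unless $|Y-x|\le C\delta$. By Lemma 4(iii) and (5), this event contributes
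$$
\preceq\delta^{-n-1}\,\delta^{1+6\gamma}\,\delta^{n+s-5\gamma}f(x)=\delta^{s+\gamma}f(x).
$$

Further, $\|\beta_\delta(\cdot-X)-\beta_\delta(\cdot-Y')\|_p$ is at most $C\delta^{-n-1}e^{-N}$ if $|Z|\le e^N$, and is always at most $C\delta^{-n}$. The first assertion now follows from Minkowski's inequality, (6), and $\|\rho\|=1+O(\delta^s)$.

Finally, a layer whose scales are at most one has norm at most $\sum_ic_i\sigma_i^{-n}$ on $\mathcal L_p$. This bound is $e^{2nN}$ for the first layer and $1$ for each shift. It is at most $e^{n\ell^2}$ for each coarse reset, and there are at most $CN/\ell^2$ of these. For each fine reset it is at most
$$
1+2\delta^{n+s-5\gamma}\delta^{-n-6n\gamma}\le3 .
$$
The product of all these bounds is at most $e^{CN}$. ∎

### 3.5 Obstructions due to the kernel

**Lemma 6.** *For each PDF $g$, there is a constant $C_g$ such that, for all $m\ge1$, $f\in\mathcal F$, $h\in\mathcal M_m^g$, $t\ge1$ and $y>0$,*
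$$
\|f-h\|_1\ge\frac1{16}G_g(C_g\,t\,m^{1/n})-\int_{|x|>t}f, \tag{12}
$$
$$
\|f-h\|_1\ge\frac1{16}\int_{\{g>y\}}g-\frac{C_gm}y . \tag{13}
$$

*Proof.* We may assume that $\|f-h\|_1\le1/16$. Choose $r_0\ge1$ with $G_g(r_0)\le1/2$.

Let $\sigma_-=c_gm^{-1/n}$, where $c_g$ is so small that $m$ balls of radius $r_0\sigma_-$ have total volume at most $1/(16B)$. A component with $\sigma_i<\sigma_-$ has at least half its mass in $\mathbb B(\mu_i,r_0\sigma_-)$. The union of these balls has $f$-mass at most $1/16$. So these components have total weight at most $1/4$.

Next, fix a ball of $f$-mass at least $15/16$ for all $f\in\mathcal F$. By absolute continuity of the integral of $g$, there is a constant $\sigma_+$ such that every component with $\sigma_i>\sigma_+$ has at least half its mass outside this ball. These components also have total weight at most $1/4$. The *middle* components, with $\sigma_-\le\sigma_i\le\sigma_+$, therefore have total weight at least $1/2$.

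For a middle component, the preimage of $\mathbb B(0,t)$ under $x\mapsto\mu_i+\sigma_ix$ either misses $\mathbb B(0,r_0)$ or lies in $\mathbb B(0,r_0+2t/\sigma_-)$. In both cases the component has mass at least $\frac12G_g(C_gtm^{1/n})$ outside $\mathbb B(0,t)$. This gives (12).

For (13), take the union of the sets $\mu_i+\sigma_i\{g>y\}$ over the middle components. Its $h$-mass is at least $\frac12\int_{\{g>y\}}g$, and its $f$-mass is at most $Bm\sigma_+^n/y$. ∎

## 4 Proofs of the main results

### 4.1 Proof of Theorem 2

Use the spline $\beta$ with $s=1$. Convergence below means uniform convergence on $\mathbb K$ in case (a), and $\mathcal L_p$ convergence in case (b).

If probability measures $\nu_j$ converge weakly to $\nu$, then $\nu_j\star\beta_\delta\to\nu\star\beta_\delta$ in both senses. Indeed, the convergence is uniform because the translates of $\beta_\delta$ are uniformly bounded and uniformly Lipschitz. It holds in $\mathcal L_1$ by Scheffé's lemma, and hence in $\mathcal L_p$.

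Also, $f\star\beta_\delta\to f$ as $\delta\to0$. So it suffices to approximate $\rho\star\beta_\delta$, where $\delta$ is fixed and $\rho=\sum_{i=1}^kw_i\Delta_{x_i}$ is a probability measure with positive weights.

For $i=1,\dots,k$, apply the layer that performs $X\mapsto x_i+\eta X$ with probability $w_i/(w_1+\dots+w_i)$, and otherwise does nothing. Starting from $g$, we get $u_\eta\in\mathcal N_{2k}^g$, which converges weakly to $\rho$ as $\eta\to0$. It therefore suffices to approximate $u_\eta\star\beta_\delta$ for fixed $\eta$.

Write $\beta_\delta=\Gamma_j\star\beta_{2^{-j}\delta}$, where $\Gamma_j$ is a product of fair shifts supported in $[0,r\delta]^n$. Then $u_\eta\star\Gamma_j$ is a deep mixture of width two, and
$$
u_\eta\star\Gamma_j-u_\eta\star\beta_\delta=\Gamma_j\star(u_\eta-u_\eta\star\beta_{2^{-j}\delta}).
$$
This tends to zero, because $u_\eta$ is continuous in case (a) and belongs to $\mathcal L_p$ in case (b). ∎

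### 4.2 Proof of Theorem 3(d)

The parameters in (1) are unbounded, and $g$ is arbitrary. To handle this, we apply the sign-counting method of Warren (1968) to simulated samples, which depend polynomially on the parameters once the branch choices are fixed.

Fix a smooth function $\zeta$ with compact support in $(0,1)^n$, such that $\int\zeta=0$ and $\int_{\{x_1<1/2\}}\zeta=1$. For $J\in\mathbb N$ and signs $\varepsilon=(\varepsilon_j)$ indexed by $j\in\{0,\dots,J-1\}^n$, put
$$
f_\varepsilon(x)=\varphi(x)+aJ^{-s}\sum_j\varepsilon_j\zeta(Jx-j). \tag{14}
$$
For a small $a=a(n,s)>0$, the ratio $f_\varepsilon/\varphi$ lies in $[1/2,3/2]$ and has $\mathcal C^s$ norm bounded independently of $J$ and $\varepsilon$. So all $f_\varepsilon$ belong to $\mathcal F$ when $B\ge B_0(n,s)$. The half-cubes $\mathbb H_j=J^{-1}(j+[0,1/2)\times[0,1)^{n-1})$ satisfy
$$
\int_{\mathbb H_j}(f_\varepsilon-\varphi)=aJ^{-s-n}\varepsilon_j .
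$$

Suppose that $\mathcal E_p(\mathcal A_m^g)<aJ^{-s}/20$. Then each $f_\varepsilon$ is within $aJ^{-s}/20$ of some $h_\varepsilon\in\mathcal A_m^g$ in $\mathcal L_1([0,1]^n)$.

Let $S=\lceil(40/a)^2J^{n+2s}\rceil$. Draw $S$ independent *seeds*, each consisting of a vector with PDF $g$, $m$ standard normal vectors, and $m$ uniform variables on $[0,1]$. The same seeds generate a sample of size $S$ from every model (1): in layer $l$, select the branch by comparing the $l$th uniform variable with the cumulative weights.

Let $P_\varepsilon$ be the empirical measure obtained in this way from $h_\varepsilon$. Then
$$
\mathrm E\sum_j\Big|P_\varepsilon(\mathbb H_j)-\int_{\mathbb H_j}h_\varepsilon\Big|\le\sum_j\Big(\frac1S\int_{\mathbb H_j}h_\varepsilon\Big)^{1/2}\le\Big(\frac{J^n}S\Big)^{1/2}\le\frac{aJ^{-s}}{40}.
$$
By Markov's inequality and averaging over $\varepsilon$, we can fix the seeds so that at least half of the sign vectors satisfy
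$$
\sum_j\Big|P_\varepsilon(\mathbb H_j)-\int_{\mathbb H_j}f_\varepsilon\Big|\le\frac{aJ^{-s}}{10}.
$$
For such an $\varepsilon$, the sign of $P_\varepsilon(\mathbb H_j)-\int_{\mathbb H_j}\varphi$ differs from $\varepsilon_j$ for at most $J^n/10$ indices, where zero counts as positive. A Hamming ball of this radius has at most $2^{J^n/2}$ elements. Hence the fixed seeds produce at least $2^{J^n/2-1}$ distinct vectors $(P_\varepsilon(\mathbb H_j))_j$.

We now bound this number from above. There are at most $2^m$ sequences of widths. For each, the branch choices of all seeds can be made in at most $(S+1)^m$ ways, since each cumulative weight falls into one of $S+1$ gaps.

Given the branch choices, each coordinate of each sample point is a polynomial of degree at most $m$ in at most $3n^2m$ real parameters. Membership of the sample points in the sets $\mathbb H_j$ is decided by comparing their coordinates with $i/(2J)$, $0\le i\le2J$. This involves the signs of at most $3nSJ$ polynomials. By Lemma 9,
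$$
2^{J^n/2-1}\le2^m(S+1)^m(24e\,mnSJ)^{3n^2m}.
$$
Thus $J^n\le Cm\log(mJ)$, with $C=C(n,s)$.

This inequality fails for all $m\ge2$ if $J=\lceil(C'm\log m)^{1/n}\rceil$ and $C'$ is large enough. For this $J$ we conclude that $\mathcal E_p(\mathcal A_m^g)\ge aJ^{-s}/20$, as required. The bound for $\mathcal E_{\rm KL}$ follows from Pinsker's inequality. ∎

### 4.3 Proof of Theorem 3(a)

We first prove the upper bound. Suppose that $\omega_g(N)\le1/2$. Let $g'$ be the normalized restriction of $g$ to $\{|x|\le e^N,\ g\le e^N\}$. Then
$$
\|g-g'\|_1=2\omega_g(N),\qquad\|g'\|_2^2\le2e^N,\qquad G_{g'}(e^N)=0 .
$$
Given $f\in\mathcal F$, take $T$ from Lemma 5, so that $\|Tg'\|_2\le e^{CN}$. Apply Lemma 2 with $p=2$ and $j=\lceil C'N\rceil$, for a large constant $C'$. We obtain $\Gamma$ with
$$
\|(Tg')\star\Gamma-(Tg')\star\beta_\delta\|_2\le e^{-N}.
$$
Both functions are supported in a ball of radius $\preceq1$, so their $\mathcal L_1$ distance is $\preceq e^{-N}$.

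Put $h=(Tg)\star\Gamma$. This deep mixture has width at most two and size at most $C_2N$, where $C_2=C_2(n,s,B)$. Since layers are contractions on $\mathcal L_1$, Lemma 5 applied to $g'$ gives
$$
|f-h|\le C\delta^sF+\varrho_1,\qquad\|\varrho_1\|_1\le Ce^{-c\ell^2}+2\omega_g(N), \tag{15}
$$
with $\varrho_1\ge0$. In particular, the best $\mathcal L_1$ error is at most $C\delta^s+4\omega_g(N)$. This bound is trivial when $\omega_g(N)>1/2$.

Given a large $m$, take the smallest admissible $\delta$ with $C_2N\le m$. Then $N\asymp m$ and $\delta^{-n}=N\ell\asymp m\log m$, which proves the upper bound.

For the lower bound, recall that $\mathcal D_m^g\subset\mathcal M_{2^m}^g$. Apply Lemma 6 with $2^m$ components, $t=e^m$ and $y=e^{3m}$. Averaging (12) and (13) gives, for large $m$,
$$
\mathcal E_1(\mathcal D_m^g)\ge\omega_g(3m)/32-e^{-m}.
$$
By part (d), we also have $\mathcal E_1(\mathcal D_m^g)\ge c(m\log m)^{-s/n}\ge e^{-m}$ for large $m$. Together these give the lower bound. The equivalence with (3) follows because $\omega_g$ is nonincreasing. ∎

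### 4.4 Proof of Theorem 3(b)

The lower bound is contained in part (d). For the upper bound, apply Lemma 5 to $g$ itself. Then apply Lemma 2 with $j=\lceil C'N\rceil$, where $C'$ now also depends on $p$. The mixture $h=(Tg)\star\Gamma$ has width at most two and size $O(N)$, and
$$
\|f-h\|_p\le C\delta^s+C\delta^{-n}G_g(e^N)+e^{-N}\|g\|_p .
$$
By Markov's inequality, $\delta^{-n}G_g(e^N)=O(\delta^{n(a-1)}\ell^a)=O(\delta^s)$. Choosing $\delta$ as in Section 4.3 finishes the proof. ∎

### 4.5 Proof of Theorem 3(c)

Again only the upper bound is needed, and constants may now depend on $g$. Take $h$ as in (15). The hypothesis on $\omega_g$ gives $\|\varrho_1\|_1=O(\delta^a)$ for every $a$.

As an ordinary mixture, $h$ has a component of weight at least $2^{-C_2N}$. Let $\mu$ and $\sigma$ be its location and scale. Then the location-scale copy $h_0(x)=\sigma^nh(\mu+\sigma x)$ satisfies $h_0\ge2^{-C_2N}g$. One more layer of width two produces
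$$
h'=(1-\delta^{2s})h+\delta^{2s}h_0 .
$$
We have $\log(f/h')\le CN+b\langle x\rangle^b$. Also, $|f-h'|\le C\delta^sF+\varrho_2$, where $\varrho_2\ge0$ and $\|\varrho_2\|_1\le C\delta^{2s}$.

The divergence is the integral of $f\log(f/h')-f+h'$. Where $h'\ge f/2$, this integrand is at most
$$
C\min\Big\{\frac{(h'-f)^2}f,\ |h'-f|\Big\}\le C\delta^{2s}\frac{F^2}f+C\varrho_2 ,
$$
and so contributes $O(\delta^{2s})$.

For small $\delta$, the set $\{h'<f/2\}$ lies in $\{h<3f/4\}$. By (15), it therefore lies in $\{C\delta^sF>f/8\}\cup\{\varrho_1>f/8\}$. The first of these sets lies outside a ball of radius $\delta^{-c}$, and the second has $f$-mass at most $8\|\varrho_1\|_1$. So the $f$-mass of $\{h'<f/2\}$ is $O(\delta^a)$ for every $a$.

On this set the integrand is at most $(CN+b\langle x\rangle^b)f$. By the Cauchy–Schwarz inequality, its contribution is $O(N\delta^{a/2})$, which is $O(\delta^{2s})$ for large $a$. Since $h'$ has size $O(N)$, choosing $\delta$ as in Section 4.3 finishes the proof. ∎

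### 4.6 Proof of Corollary 1

In (a), $G_g(t)\asymp(\log t)^{-a}$ as $t\to\infty$, and we apply (12) with $t=m$. In (b), $G_g(t)\asymp t^{-\nu}$, and we apply (12) with $t=(\log m)^{2B}$. In both cases, $\int_{|x|>t}f$ decreases faster than every power of $m$.

For (c), take any $f_\varepsilon$ from (14) with $J=4m$, and let $h\in\mathcal M_m^\varphi$. By continuity in $\mathcal L_1$, we may assume that the variances of the components are distinct and different from one. By Lemma 10, $h-\varphi$ has at most $2m$ zeros. It therefore has constant sign on at least $J/2$ of the intervals $(j/J,(j+1)/J)$.

On each of these intervals, the positive and negative parts of $f_\varepsilon-\varphi$ both have integral at least $aJ^{-s-1}$, with $a$ as in (14). Hence $\|f_\varepsilon-h\|_1\ge aJ^{-s}/2$. ∎

## A Technical results

**Lemma 7.** *Let $\beta$ be the PDF of a sum of $r\ge2$ independent uniform vectors on $[0,1]^n$. Then $\sum_{y\in\mathbb Z^n}q(y)\beta(\cdot-y)=q\star\beta$ for every polynomial $q$ of degree less than $r$.*

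**Lemma 8.** *For every $\epsilon>0$, the unit ball of $\mathcal C^s([0,1]^n)$ contains an $\epsilon$-net for the uniform norm with at most $\exp\{C(n,s)\epsilon^{-n/s}\}$ elements.*

**Lemma 9.** *A list of $q$ real polynomials of degree at most $d\ge1$ in $v$ variables realizes at most $(8edq)^v$ sign vectors in $\{-1,0,1\}^q$.*

**Lemma 10.** *A nontrivial linear combination of $k$ univariate normal PDFs with distinct variances has at most $2(k-1)$ real zeros.*

### Sources for results

Lemma 7 is the polynomial reproduction property of cardinal B-splines (Schoenberg, 1946; Strang and Fix, 1973). It follows from Poisson summation, since $\hat\beta$ vanishes to order at least $r$ on $2\pi\mathbb Z^n\setminus\{0\}$. Lemma 8 is due to Kolmogorov and Tikhomirov (1961); see also van der Vaart and Wellner (1996, Theorem 2.7.1). Lemma 9 is immediate for $q<v$. For $q\ge v$, it follows from the theorem of Warren (1968), in the form given by Goldberg and Jerrum (1995). Lemma 10 is proved by Kalai, Moitra and Valiant (2010).
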